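\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \ \ $\Box$\medskip}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of the saddle point theorem for\\
linear quadratic stochastic integral games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Shi characterized the open-loop saddle points of a zero-sum
linear quadratic game driven by a stochastic Volterra integral
equation. We give a short, self-contained proof in their setting:
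random kernels, uniformly square integrable in the drift and bounded
in the diffusion, and bounded indefinite weights, including a terminal
weight. After a unit mass is placed at the terminal time, the state
equation is an invertible change of variables in one Hilbert space,
and the whole adjoint system is the chain rule for this change of
variables. The unique solvability of the backward equation is a
by-product. We also give a short proof of their solvability theorem
for coupled forward-backward equations with exponentially small
coupling, stating two hypotheses that are implicit in the original
argument.

\par\smallskip
\textit{Keywords:} stochastic integral games, open-loop saddle points,
terminal cost, backward stochastic Volterra integral equations,
M-solutions
\end{abstract}

\section{Introduction}

Linear quadratic (LQ for short) games are among the basic models of
dynamic game theory. For stochastic differential equations, open-loop
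saddle points are characterized by a stationarity condition together
with a convexity-concavity condition; see Mou and Yong \cite{MY} and
Sun and Yong \cite{SY}. For Volterra equations, the deterministic game
was studied by You \cite{You}, and the stochastic problem with one
player by Chen and Yong \cite{CY}. In the stochastic case the adjoint
equation is a backward stochastic Volterra integral equation (BSVIE for
short), understood in the sense of Yong's M-solutions \cite{Y}.

Wang and Shi \cite{WS} treated the stochastic Volterra game with
random coefficients and a terminal cost. Their main result
\cite[Theorems 3.1, 4.1 and 4.2]{WS} is a necessary and sufficient
condition for a saddle point, stated first with operators and then with
BSVIEs. The proof uses three operators for the state and three more for
its terminal value. It expands the cost in these operators, computes
their adjoints, and matches three resulting expressions with three
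backward systems. The well-posedness of the BSVIEs is taken from
\cite{Y}. For later work on the problem with one player, see
\cite{W,WYZ}. The derivation in \cite{WYZ}, for deterministic
differentiable kernels, also invokes the well-posedness theorem of
\cite{Y} and has a separate backward equation for the terminal cost.

In this paper we prove the full characterization of \cite{WS}, under
the boundedness assumption (H1) below, from two observations. First,
if time is measured by $dt+\delta_T$, the terminal cost is part of the
running cost, and all the terminal terms of the adjoint system come
from the atom. Secondly, if the free term $\varphi$ is a variable on
the same footing as the control $u$, the state equation is a change of
variables $(\varphi,u)=(I-\cK)z$, where $z=(X,u)$. The cost is
$\ip{Mz}{z}$, so half of its gradient in the variables $(\varphi,u)$
is the unique solution $p$ of
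\[
p=Mz+\cK^*p.
\]
The first row of this equation is the BSVIE, and the other two rows
give the stationarity condition. Hence we need only one operator, one
Neumann series and one adjoint. There are no terminal operators and no
block expansions, and no theorem on BSVIEs is assumed. From stochastic
calculus we use the It\^o isometry and martingale representation.

The ingredients have a history. The operator formulation and the
Neumann series come from \cite{CY}, and the elementary criterion for a
saddle point of a quadratic functional from \cite{MY}. Lemma
\ref{lem:adj} is the duality computation of \cite{CY,Y,WS} for a
different measure. A linear BSVIE is read as an operator equation in
\cite[Remark 4.1]{WS}, and is solved by resolvents in Hamaguchi
\cite{H}. Gong and Wang \cite{GW} treat $\varphi(T)$ as a separate
datum, and Guatteri and Masiero \cite{GM} use general measures in the
adjoint equations of delay problems. Our contribution is the
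reduction described above; the theorems are those of \cite{WS}.

Section 2 describes the game. Sections 3 and 4 contain the proof of
the characterization. Section 5, which is not needed for that proof,
treats the weakly coupled forward-backward equations (FBSVIEs for
short) of \cite[Section 5.1]{WS}. We do not revisit the special cases
in \cite[Section 5.2]{WS}.

\section{Formulation of the game and preliminaries}

Let $W$ be a scalar Brownian motion on $[0,T]$, with augmented natural
filtration $(\cF_t)$, and write $E_t=E[\,\cdot\mid\cF_t]$. Let $\cL$
be the space of real progressively measurable processes $v$ with
$E\int_0^T|v|^2dt<\infty$. Vectors are columns, and $|\cdot|$ is the
Euclidean norm of a vector or matrix. For a control
$u=(u_1,u_2)\in\cU=\cL\times\cL$, the state and the cost are given by
\begin{align}
X(t)={}&\varphi(t)+\int_0^t[A_1(t,s)X(s)+U_1(t,s)u(s)]\,ds\nonumber\\
&+\int_0^t[A_2(t,s)X(s)+U_2(t,s)u(s)]\,dW(s),\label{state}\\
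J(\varphi;u)={}&E\int_0^T[QX^2+2XS^\top u+u^\top Ru]\,dt+E[GX(T)^2].
\label{cost}
\end{align}
Here $U_i=(B_i,C_i)$ is a $1\times2$ matrix, and \eqref{state} is
required for almost every $t$ and for $t=T$. Only the symmetric part of
$R$ enters $J$, so we take $R$ symmetric. A control $\hat u$ is an
\emph{open-loop saddle point} if
\[
J(\varphi;\hat u_1,u_2)\le J(\varphi;\hat u_1,\hat u_2)\le
J(\varphi;u_1,\hat u_2)\qquad\text{for all }u_1,u_2\in\cL.
\]

\medskip\noindent
\textbf{(H1)} The kernels are jointly measurable, and progressively
measurable in $s$ for each $t$. There is a constant $L$ such that, for
almost every $t$ and for $t=T$, almost surely,
\[
\int_0^t|(A_1,U_1)(t,s)|^2ds\le L^2,\qquad
\operatorname*{ess\,sup}_{s<t}|(A_2,U_2)(t,s)|\le L.
\]
The weights $Q,S,R$ are bounded and progressively measurable, and $G$
is bounded and $\cF_T$-measurable. Finally $\varphi\in\cL$ and
$\varphi(T)\in L^2(\cF_T)$.

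\begin{remark}\rm
This is the standing assumption of \cite{WS} written out. The bound on
the drift kernels must be read uniformly in $\omega$, since a bound in
expectation does not make the game well defined. For example, let
$B_1(t,s)=W(T/2)1_{\{s>T/2\}}$ be the only nonzero kernel, and take
$u_1(s)=\eta1_{\{s>T/2\}}$ with $\eta\in L^2(\cF_{T/2})$ and
$\eta W(T/2)\notin L^2$. Then $X\notin\cL$.
\end{remark}

By the martingale representation theorem, each $\xi\in L^2(\cF_t)$
equals $E\xi+\int_0^t\zeta\,dW$ for a unique square integrable
progressively measurable $\zeta$, and
$E\int_0^t|\zeta|^2ds\le E|\xi|^2$. We call $\zeta$ the
\emph{integrand} of $\xi$. The map $\xi\mapsto\zeta$ is bounded and
linear, so it preserves measurable dependence on a parameter. As usual
we choose jointly measurable versions of integrands, stochastic
integrals and conditional expectations.

\begin{definition}[\cite{Y}]\rm
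A pair $(Y,Z)\in\cL\times L^2(0,T;\cL)$ is an \emph{M-solution} of a
BSVIE if, for almost every $t$, it satisfies the equation and
\begin{equation}\label{M}
Y(t)=EY(t)+\int_0^tZ(t,s)\,dW(s).
\end{equation}
\end{definition}

\section{The game in one Hilbert space}

In this section we write the cost as a quadratic form in
$(\varphi,u)$. Let $\mu=dt+\delta_T$, and let $\cH$ be the Hilbert
space of $\mathbb R^3$-valued progressively measurable processes that
are square integrable for the inner product
\[
\ip{z}{z'}=E\int_{[0,T]}z(t)^\top z'(t)\,\mu(dt).
\]
We set $u(T)=0$ for all controls and identify $u$ with $(0,u)\in\cH$.
Let $\Pi$ be the orthogonal projection of $\cH$ onto $\cU$. The inner
product of $\cL$ is also written $\ip\cdot\cdot$. Define the
$3\times3$ matrices
\[
K_i=\begin{pmatrix}A_i&U_i\\0&0\end{pmatrix},\qquad
M(t)=\begin{pmatrix}Q&S^\top\\S&R\end{pmatrix}(t)\quad(t<T),\qquad
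M(T)=\begin{pmatrix}G&0\\0&0\end{pmatrix},
\]
and the operator
\begin{equation}\label{K}
(\cK z)(t)=\int_0^tK_1(t,s)z(s)\,ds+\int_0^tK_2(t,s)z(s)\,dW(s).
\end{equation}
With $z=(X,u)$ and $w=(\varphi,u)$, equations \eqref{state} and
\eqref{cost} read
\[
(I-\cK)z=w,\qquad J(\varphi;u)=\ip{Mz}{z}.
\]

\begin{lemma}\label{lem:inv}
Let (H1) hold. Then $\cK$ is bounded on $\cH$, and $I-\cK$ has a
bounded inverse. In particular \eqref{state} has a unique square
integrable solution.
\end{lemma}

\begin{proof}
The Cauchy--Schwarz inequality and the It\^o isometry give, for
$\mu$-almost every $t$,
\[
E|(\cK z)(t)|^2\le4L^2\int_0^tE|z(s)|^2ds.
\]
By induction, $E|(\cK^{n+1}z)(t)|^2\le(4L^2)^{n+1}\|z\|^2\,t^n/n!$.
Since $\mu$ is finite, $\sum_{n\ge0}\cK^n$ converges in operator norm.
\end{proof}

Consequently $J(\varphi;u)=\ip{\Lambda w}{w}$, where
\[
\Lambda=(I-\cK^*)^{-1}M(I-\cK)^{-1}
\]
is bounded and self-adjoint. Put $\Theta u=\Pi\Lambda(0,u)$ and
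$\Theta_1\varphi=\Pi\Lambda(\varphi,0)$. For $u,v\in\cU$ we then have
\begin{equation}\label{expand}
J(\varphi;u+v)=J(\varphi;u)+2\ip{\Theta u+\Theta_1\varphi}{v}
+\ip{\Theta v}{v}.
\end{equation}
This expansion determines the self-adjoint operator
$\Theta=(\Theta_{ij})_{i,j=1,2}$ on $\cL\times\cL$ and the vector
$\Theta_1\varphi$. They are therefore the objects written out in
\cite[(11)--(13)]{WS}. Denote the kernel and range of $\Theta$ by
$\mathcal N(\Theta)$ and $\mathcal R(\Theta)$. On
$\mathcal R(\Theta)$, the pseudo-inverse $\Theta^\dagger$ is the
inverse of the restriction of $\Theta$ to $\mathcal N(\Theta)^\perp$.

\begin{theorem}\label{thm:op}
Let (H1) hold. A control $\hat u$ is an open-loop saddle point if and
only if
\begin{equation}\label{crit}
\Theta_{11}\ge0,\qquad\Theta_{22}\le0,\qquad
\Theta\hat u+\Theta_1\varphi=0.
\end{equation}
Thus a saddle point exists if and only if the two inequalities hold
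and $\Theta_1\varphi\in\mathcal R(\Theta)$. In that case the saddle
points are
\[
\hat u=-\Theta^\dagger\Theta_1\varphi+(I-\Theta^\dagger\Theta)v,
\qquad v\in\cU,
\]
and there is exactly one if and only if $\mathcal N(\Theta)=\{0\}$.
\end{theorem}

\begin{proof}
Let $(h_1,h_2)=\Theta\hat u+\Theta_1\varphi$. By \eqref{expand},
$\hat u$ is a saddle point if and only if, for all $v\in\cL$ and
$r\in\mathbb R$,
\[
2r\ip{h_1}{v}+r^2\ip{\Theta_{11}v}{v}\ \ge\ 0\ \ge\
2r\ip{h_2}{v}+r^2\ip{\Theta_{22}v}{v}.
\]
A polynomial $2\alpha r+\gamma r^2$ is nonnegative on $\mathbb R$
exactly when $\alpha=0$ and $\gamma\ge0$. This gives \eqref{crit}. The
rest follows because $I-\Theta^\dagger\Theta$ is the orthogonal
projection onto $\mathcal N(\Theta)$.
\end{proof}

\section{Saddle points via a BSVIE}

To make \eqref{crit} explicit, it suffices to compute $\cK^*$.

\begin{lemma}\label{lem:adj}
Let (H1) hold. For $p\in\cH$, let $\zeta(s,\cdot)$ be the integrand of
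$p(s)$, and put
\[
F(t)=\int_{(t,T]}[K_1(s,t)^\top p(s)+K_2(s,t)^\top\zeta(s,t)]\,\mu(ds).
\]
Then $E\int_0^T|F|^2dt<\infty$ and $(\cK^*p)(t)=E_tF(t)$. In
particular $(\cK^*p)(T)=0$.
\end{lemma}

\begin{proof}
With $\kappa=(T+1)L^2$ we have, almost surely,
\begin{equation}\label{bounds}
\int_0^T\!\!\int_{(t,T]}|K_1(s,t)|^2\mu(ds)\,dt\le\kappa,\qquad
\operatorname*{ess\,sup}_{t<T}\int_{(t,T]}|K_2(s,t)|^2\mu(ds)\le\kappa.
\end{equation}
The Cauchy--Schwarz inequality in $\mu(ds)$ yields
\[
E\int_0^T|F|^2dt\le2\kappa\|p\|^2
+2\kappa E\int_{[0,T]}\!\int_0^s|\zeta(s,t)|^2dt\,\mu(ds)
\le4\kappa\|p\|^2.
\]
The same bound holds with absolute values inside the integral defining
$F$, which justifies Fubini's theorem below. For $z\in\cH$ and
$\mu$-almost every $s$, the It\^o isometry gives
\[
E[p(s)^\top(\cK z)(s)]
=E\int_0^s[K_1(s,t)^\top p(s)+K_2(s,t)^\top\zeta(s,t)]^\top z(t)\,dt.
\]
Integrating in $\mu(ds)$, we get
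$\ip{p}{\cK z}=E\int_0^TF(t)^\top z(t)\,dt$. Since $z$ is adapted,
$F(t)$ may be replaced by $E_tF(t)$.
\end{proof}

Given $(\varphi,u)$, let $X$ be the state and let $\theta$ be the
integrand of $GX(T)$. The adjoint equation of \cite{WS} is
\begin{align}
Y(t)={}&Q(t)X(t)+S(t)^\top u(t)+A_1(T,t)E_t[GX(T)]+A_2(T,t)\theta(t)
\nonumber\\
&+\int_t^T[A_1(s,t)Y(s)+A_2(s,t)Z(s,t)]\,ds-\int_t^TZ(t,s)\,dW(s).
\label{bsvie}
\end{align}
From its solution we form the $\mathbb R^2$-valued processes
\begin{align}
\lambda(t)={}&E_t\int_t^T[U_1(s,t)^\top Y(s)+U_2(s,t)^\top Z(s,t)]\,ds,
\label{lambda}\\
g[\varphi;u](t)={}&\lambda(t)+S(t)X(t)+R(t)u(t)\nonumber\\
&+U_1(T,t)^\top E_t[GX(T)]+U_2(T,t)^\top\theta(t).\label{g}
\end{align}

\begin{theorem}\label{thm:grad}
Let (H1) hold. For every $u\in\cU$, equation \eqref{bsvie} has a unique
M-solution, and $g[\varphi;u]=\Theta u+\Theta_1\varphi$.
\end{theorem}

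\begin{proof}
By Lemma \ref{lem:inv}, $p=\Lambda w=(I-\cK^*)^{-1}Mz$ is the unique
solution in $\cH$ of
\begin{equation}\label{chain}
p=Mz+\cK^*p.
\end{equation}
We write out this equation by Lemma \ref{lem:adj}. Only the first row
of $K_i$ is nonzero, so $\cK^*p$ depends only on the first component
$Y$ of $p$. The first row of \eqref{chain} is thus a uniquely solvable
equation for $Y$ alone, and the other rows express $\Pi p$ through $Y$.

At $t=T$ the first row says $Y(T)=GX(T)$, so the integrand of $Y(T)$
is $\theta$. For $t<T$, separate the atom of $\mu$. The row becomes
\begin{equation}\label{cond}
Y(t)=\psi(t)+E_t\Psi(t),\qquad
\Psi(t)=\int_t^T[A_1(s,t)Y(s)+A_2(s,t)Z(s,t)]\,ds,
\end{equation}
where $\psi$ is the first line of the right side of \eqref{bsvie}, and
$Z(s,t)$, $t<s$, is determined from $Y$ by \eqref{M}.

Conditioning \eqref{bsvie} on $\cF_t$ shows that every M-solution
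satisfies \eqref{cond}. Conversely, $\Psi$ is square integrable by
Lemma \ref{lem:adj} applied to $p1_{[0,T)}$. Given \eqref{cond},
equation \eqref{bsvie} says exactly that
\[
\Psi(t)-E_t\Psi(t)=\int_t^TZ(t,s)\,dW(s),
\]
and by martingale representation this has a unique square integrable
solution $Z(t,s)$, $s>t$. Hence \eqref{bsvie} has a unique M-solution.

Finally, separating the atom in the last two rows of \eqref{chain}
gives $\Pi p=g[\varphi;u]$, while
$\Pi p=\Pi\Lambda w=\Theta u+\Theta_1\varphi$.
\end{proof}

We arrive at the characterization of Wang and Shi.

\begin{theorem}\label{thm:main}
Let (H1) hold. The conditions $\Theta_{11}\ge0$ and $\Theta_{22}\le0$
are equivalent, respectively, to
\begin{equation}\label{signs}
E\int_0^Tg_1[0;(v,0)]\,v\,dt\ge0\quad\text{and}\quad
E\int_0^Tg_2[0;(0,v)]\,v\,dt\le0\qquad(v\in\cL).
\end{equation}
The condition $\Theta_1\varphi\in\mathcal R(\Theta)$ is equivalent to
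the existence of $\hat u\in\cU$ with
\begin{equation}\label{stat}
g[\varphi;\hat u]=0.
\end{equation}
A control $\hat u$ is an open-loop saddle point if and only if
\eqref{signs} and \eqref{stat} hold.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:grad}, the two integrals are
$\ip{\Theta_{11}v}{v}$ and $\ip{\Theta_{22}v}{v}$, and \eqref{stat} is
the equation $\Theta\hat u+\Theta_1\varphi=0$. Now apply Theorem
\ref{thm:op}.
\end{proof}

\begin{remark}\rm
Conditions \eqref{signs} and \eqref{stat} are (20), (21) and (25) of
\cite{WS}. The conditional expectation in \eqref{g} is absent from the
printed form of (25), but present in its proof. Omitting $E_t$ in
\eqref{bsvie}, as in \cite[(18), (19)]{WS}, changes only $Z(t,s)$ for
$s>t$, which does not enter $g$.
\end{remark}

\section{Coupled FBSVIEs and a sufficient condition}

The adjoint formula also shortens the proof of
\cite[Theorem 5.1]{WS}. Consider the system
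\begin{equation}\label{fb}
\left\{
\begin{aligned}
X(t)={}&\varphi(t)+\int_0^t[a_1(t,s)X(s)+b_1(t,s)P(s)]\,ds\\
&+\int_0^t[a_2(t,s)X(s)+b_2(t,s)P(s)]\,dW(s),\\
Y(t)={}&\phi_1(t)X(t)+\phi_2(t)P(t)
+\int_t^T[c_1(s,t)Y(s)+c_2(s,t)Z(s,t)]\,ds\\
&-\int_t^TZ(t,s)\,dW(s),\\
P(t)={}&E_t\int_t^T[d_1(s,t)^\top Y(s)+d_2(s,t)^\top Z(s,t)]\,ds.
\end{aligned}
\right.
\end{equation}
Here $X,Y$ are scalar, $P$ is $\mathbb R^m$-valued, and
$b_i,d_i,\phi_2$ are $1\times m$ matrices. The kernels are measurable
as in (H1), and $\phi_1,\phi_2$ are progressively measurable. An
M-solution is a square integrable adapted solution satisfying
\eqref{M}.

Fix $q>2$. We say that a pair of kernels $k=(k_1,k_2)$ has \emph{size
at most $N$} if, almost surely,
$\int_s^T|k_2(t,s)|^qdt\le N^q$ for almost every $s$, and
\[
\operatorname*{ess\,sup}_t\int_0^t|k_1(t,s)|^2ds\le N^2
\quad\text{or}\quad
\operatorname*{ess\,sup}_s\int_s^T|k_1(t,s)|^2dt\le N^2.
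\]

\medskip\noindent
\textbf{(H2)} There are $N,\beta>0$ such that the pairs $a$, $c$, $d$,
$b'(t,s)=e^{-\beta s}b(t,s)$ and $d'(t,s)=\phi_2(s)d(t,s)^\top$ have
size at most $N$, and
\[
|\phi_1(t)|\le\tfrac12e^{-\beta t},\qquad
\varepsilon:=N\bigl(\beta^{-1/2}+\beta^{-(q-2)/(2q)}\bigr)\le\tfrac13.
\]

\begin{remark}\rm
Two requirements here are used in the proof in \cite{WS} but are not
listed in its hypothesis (H2): the bound on $d$ itself, and that $\beta$
be large relative to $N$. Neither can be dropped. For any $\beta>1$,
take $m=1$, $\nu=\pi/(2T)$, $b_1=1$, $\phi_1=\frac12e^{-\beta T}$,
$d_1=\nu^2/\phi_1$, and all other data zero. Besides the zero solution,
\eqref{fb} has the solution $X=\sin\nu t$, $Y=\phi_1X$, $Z=0$,
$P=\nu\cos\nu t$.
\end{remark}

\begin{theorem}\label{thm:fb}
Let (H2) hold and $\varphi\in\cL$. Then \eqref{fb} has a unique
M-solution.
\end{theorem}

\begin{proof}
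We use the exponential weights of \cite{WS}. For $k$ of size at most
$N$, define $\cK_k$ as in \eqref{K}, now with Lebesgue measure in place
of $\mu$. The operator $\tilde k=e^{-\beta t/2}\cK_ke^{\beta t/2}$ has
kernels $e^{-\beta(t-s)/2}k_i(t,s)$, and $\|\tilde k\|\le\varepsilon$.
Indeed, under the first bound on $k_1$, pathwise,
\[
\int_0^T\Bigl|\int_0^te^{-\beta(t-s)/2}k_1(t,s)f(s)\,ds\Bigr|^2dt
\le N^2\int_0^T\!\!\int_0^te^{-\beta(t-s)}|f(s)|^2ds\,dt
\le\frac{N^2}{\beta}\int_0^T|f|^2ds.
\]
Under the second bound, the same argument applies to the transposed
kernel. For the stochastic part, use the It\^o isometry and H\"older's
inequality, which gives
$\int_s^Te^{-\beta(t-s)}|k_2(t,s)|^2dt\le N^2\beta^{-(q-2)/q}$.

The proof of Lemma \ref{lem:adj} uses only bounds of the form
\eqref{bounds}, so it applies to $\cK_k$. Eliminating $Z$ as in the
proof of Theorem \ref{thm:grad}, we find that \eqref{fb} is equivalent
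to
\[
X=\varphi+\cK_aX+\cK_bP,\qquad
Y=\phi_1X+(\cK_c+\cK_{d'})^*Y,\qquad P=\cK_d^*Y.
\]
In terms of $x=e^{-\beta t/2}X$ and $y=e^{\beta t/2}Y$, this reads
\[
x=e^{-\beta t/2}\varphi+\tilde ax+\tilde b'\,\tilde d^{\,*}y,\qquad
y=e^{\beta t}\phi_1x+(\tilde c+\tilde d')^*y.
\]
For the norm $\|x\|+\|y\|$ on $\cL\times\cL$, the right side has
Lipschitz constant at most
$\max\{\frac12+\varepsilon,\ 2\varepsilon+\varepsilon^2\}\le\frac56$.
It therefore has a unique fixed point.
\end{proof}

This gives the sufficient condition of \cite[Theorem 5.2]{WS}, with
the two-sided bound on $Q-S^\top R^{-1}S$ that (H2) requires.

\begin{corollary}
Let (H1) and \eqref{signs} hold, let $G=0$, and let $R^{-1}$ exist and
be bounded. There is $\beta>0$, depending only on $T$, $L$ and the
bounds for $S$ and $R^{-1}$, with the following property. If
$|Q-S^\top R^{-1}S|(t)\le\frac12e^{-\beta t}$ for all $t$, then the
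game has exactly one open-loop saddle point, and it satisfies
$\hat u=-R^{-1}(SX+\lambda)$.
\end{corollary}

\begin{proof}
Since $G=0$, condition \eqref{stat} says
$\hat u=-R^{-1}(SX+\lambda)$. Substitution turns \eqref{state},
\eqref{bsvie} and \eqref{lambda} into the equivalent system \eqref{fb}
with $P=\lambda$ and
\begin{gather*}
a_i=A_i-U_iR^{-1}S,\qquad b_i=-U_iR^{-1},\qquad c_i=A_i,\qquad
d_i=U_i,\\
\phi_1=Q-S^\top R^{-1}S,\qquad\phi_2=-S^\top R^{-1},
\end{gather*}
where $R$ and $S$ in the kernels are evaluated at $s$. With $q=4$, the
sizes in (H2) are bounded independently of $\beta$. Choose $\beta$ so
that $\varepsilon\le\frac13$, and apply Theorems \ref{thm:fb} and
\ref{thm:main}.
\end{proof}

\end{document}
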